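# ParlayMarket Revisited: A Short Proof of Geometric Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

ParlayMarket, due to Rana, Nadkarni, Moshrefi and Viswanath, prices joint contracts with an Ising model and takes one stochastic gradient step per trade. Its main theorem says that the parameters converge geometrically to the moment-matched target. We prove this theorem with the product rule and one Taylor expansion: near the target, each trade acts as a relaxed projection onto a hyperplane. No strong-convexity lemma or variance bound is needed. The argument gives the stated step-size range and contraction factor exactly, where the original derivation discards terms of second order in the step size.

Like the original proof, ours assumes that the iterates stay near the target. A two-event example shows that the theorem is false without some such hypothesis. A separate argument shows that the hypothesis holds automatically when the target is close to the initial state.

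## 1 Introduction

**Learning from trades.** A parlay pays out when several events all occur, so its fair price depends on how those events are related. ParlayMarket [9] stores this dependence in the parameter $\varphi$ of a pairwise Ising model. An informed trade reveals one true price, and the market maker responds with a gradient step of size $\eta$ on the error in that price.

**The convergence problem.** The main theorem of [9], its Theorem 1, asserts that for $\varphi_0=0$ and $\eta\le 1/(2L)$,

$$
\mathbb E\|\varphi_t-\varphi^*\|^2\;\le\;(1-2\eta\mu)^t\|\varphi^*\|^2+\frac{\eta\sigma^2}{2\mu}. \tag{1}
$$

Here $\varphi^*$ matches the true first and second moments, $\mu$ and $L$ are curvature constants, and $\sigma^2$ is the gradient variance at $\varphi^*$.

The proof in [9] works with the loss averaged over markets. It identifies the minimizer, computes the Hessian, and deduces local strong convexity from a rank assumption. It then assumes that the iterates stay in this region, splits the gradient into mean and noise, and solves a recursion under a uniform variance bound. The resulting factor is $1-2\eta\mu+\eta^2L_g^2$, where $L_g$ is the smoothness constant of the averaged loss. The form (1) is reached by dropping $O(\eta^2)$ terms.

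**Our contributions.** We analyze a single trade first and average afterwards. The gradient of each trade vanishes at $\varphi^*$ and has a rank-one derivative there. To leading order, its squared norm is therefore a multiple of the progress that the same trade makes, and no noise term arises. This proves (1) with its stated constants, and without the rank and variance assumptions. **The whole proof is the three paragraphs of Appendix A.1.**

The other results are supplements, and that proof uses none of them. We remove the assumption on the iterates for targets near zero, and we obtain the quadratic loss bound by telescoping. We also show that three stronger readings of (1) are false, including the global one.

**Paper overview.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states and explains the results, and Section 5 records their limits. Proofs are in Appendix A.

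## 2 Background and Related Work

**Parlay market makers.** The mechanism and the inequality (1) are due to Rana et al. [9], who build on Hanson's logarithmic market scoring rule (LMSR) [4]. They also observe that each market contributes a rank-one block to the Hessian at the target, and use this to bound the curvature of the averaged loss. The later design LOPMM [6] obtains loss bounds for a different mechanism. We know of no proof of (1) besides the argument in [9].

**Stochastic gradient descent.** Needell, Srebro and Ward [7] prove a bound of the same shape for convex summands with a strongly convex average. The summands here need not be convex, even near the target. With two events, the minimizers of the pair loss form the curved surface $W_{12}=c+\log(1+e^{\theta_1}+e^{\theta_2})-\theta_1-\theta_2$. Gower et al. [2] use expected smoothness and quasi-strong convexity instead, and both properties would first have to be verified. High-probability guarantees that the iterates remain local appear in [5, 8].

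**Kaczmarz methods.** For linear equations, our one-step computation is a relaxed form of Strohmer and Vershynin's analysis of the randomized Kaczmarz method [10]. Its connection with stochastic gradients is developed in [7], and nonlinear variants are studied in, for example, [12]. We claim no novelty for that computation or for linearizing at a fixed point. Our observation is that these two steps suffice for (1).

**Products of projections.** The supplementary Proposition 2 borrows two ideas. Paths of successive projections have bounded length, as studied by Güntürk and Thao [3]. Such a bound yields a norm that every step decreases, which is the $\ell$-paracontractivity of Beyn and Elsner [1]. We prove the versions we need.

## 3 Model and Assumptions

### 3.1 Market Setting

**Contracts.** There are $M$ binary events with joint law $P^*$. For nonempty $S\subseteq[M]$, contract $S$ pays $f_S(x)=\prod_{i\in S}x_i$ and has true price $p_S=\mathbb E_{P^*}f_S$. Let $\mathcal E_2$ consist of the singletons and pairs. Put $d=|\mathcal E_2|$ and $T=(f_S)_{S\in\mathcal E_2}$.

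**Pricing.** The state $\varphi=(\theta,W)\in\mathbb R^d$ defines the law $P_\varphi(x)\propto e^{\langle\varphi,T(x)\rangle}$ and the quotes $q_S(\varphi)=\mathbb E_\varphi f_S\in(0,1)$. The quotes are smooth, and differentiating the finite sums gives

$$
\nabla q_S(\varphi)=\operatorname{Cov}_\varphi(T,f_S). \tag{2}
$$

As in [9], the moments $(p_S)_{S\in\mathcal E_2}$ lie in the interior of the marginal polytope. Equivalently [11, Theorem 3.3], some $\varphi^*$ satisfies $q_S(\varphi^*)=p_S$ for all $S\in\mathcal E_2$.

### 3.2 Trader/Information Model

In round $t$, a market $S_t$ is drawn independently from a family $\mathcal F$, with probabilities $\lambda_S>0$. Theorem 1 of [9] has $\mathcal F=\mathcal E_2$. We allow any $\mathcal F\supseteq\mathcal E_2$ on which $q_S(\varphi^*)=p_S$, since this costs nothing.

In the pure arbitrageur environment, the trader reveals $p_{S_t}$. Let $\ell_S=-p_S\log q_S-(1-p_S)\log(1-q_S)$. The update is

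$$
\varphi_{t+1}=\varphi_t-\eta\,g_{S_t}(\varphi_t),
\qquad
g_S=\nabla\ell_S=(q_S-p_S)\,\frac{\nabla q_S}{q_S(1-q_S)}. \tag{3}
$$

We write $e_t=\varphi_t-\varphi^*$.

### 3.3 Constants

Let $\mathcal L=\sum_S\lambda_S\ell_S$ and $H=\nabla^2\mathcal L(\varphi^*)$. The constants in (1) are

$$
\mu=\tfrac12\lambda_{\min}(H),\qquad
\sigma^2=\sum_S\lambda_S\|g_S(\varphi^*)\|^2,\qquad
L\ge\max_S\|\nabla^2\ell_S(\varphi^*)\|.
$$

This $\mu$, including the factor $\frac12$, is the value chosen in the proof in [9, Appendix C.2]. The definition of $\sigma^2$ is the one in the theorem of [9].

That theorem does not define $L$. We take it to be a smoothness constant for individual trades, so any common Lipschitz constant of the $g_S$ near $\varphi^*$ qualifies. Proposition 4 shows why smoothness of $\mathcal L$ alone is not enough.

## 4 Analysis of ParlayMarket

### 4.1 Convergence to the Moment-Matched Target

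**Theorem 1 (Geometric convergence).** *We have $\mu>0$ and $\sigma^2=0$. There is a ball $U$ centered at $\varphi^*$ such that, for every $0<\eta\le1/(2L)$, if the iterates remain in $U$ then*

$$
\mathbb E\|\varphi_t-\varphi^*\|^2\le(1-2\eta\mu)^t\|\varphi_0-\varphi^*\|^2\qquad\text{for all }t\ge0.
$$

*For $\varphi_0=0$ this is (1).*

**A trade as a projection.** Define

$$
a_S=\frac{\nabla q_S(\varphi^*)}{\sqrt{p_S(1-p_S)}}. \tag{4}
$$

To first order, a trade on $S$ sends the error $e$ to $e-\eta\langle a_S,e\rangle a_S$. It shrinks the component along $a_S$ and leaves the rest alone. The vectors $a_S$ span $\mathbb R^d$, and on average the linearized step removes at least a fraction $3\eta\mu$ of the squared error. We spend $\eta\mu$ of this on the Taylor remainder.

**Locality.** The proof in [9] likewise chooses a neighborhood of $\varphi^*$ and assumes that all iterates lie in it. For targets near the initial state, this assumption can be proved.

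**Proposition 2 (The iterates stay local).** *Let $\mathcal F=\mathcal E_2$. There is $r>0$, depending only on $M$ and the rates $\lambda_S$, with the following property. If $\|\varphi^*\|\le r$, $\varphi_0=0$ and $0<\eta\le1/(2L)$, then every sequence of trades keeps the iterates in $U$. For these targets, (1) holds with no assumption on the iterates.*

Two remarks in Appendix A.2 cover larger neighborhoods and noisy reports with $\sigma^2>0$.

### 4.2 Loss Bounds

Following [9], charge a trade on $S$ the expected LMSR loss $b\,\mathrm{KL}(p_S\|q_S(\varphi_t))$. Here $b$ is the liquidity parameter, and the divergence is between Bernoulli laws.

**Proposition 3 (Total loss).** *The ball in Theorem 1 can be chosen so that, under the same hypotheses and with $\varphi_0=0$, the expected loss over any number of rounds is at most $b\|\varphi^*\|^2/\eta$.*

Under the weak-correlation scaling $\|\varphi^*\|^2=O(\rho^2M^2)$ assumed in [9], this is the bound $O(b\rho^2M^2/\eta)$ stated there, with no steady-state term. We do not need the contraction rate or the price sensitivities to be uniform in $M$.

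### 4.3 Necessity of the Hypotheses

**Proposition 4 (Stronger readings fail).** *Let $\mathcal F=\mathcal E_2$ with uniform rates, and let $\varphi_0=0$. Inequality (1) fails at $t=1$ in each of the following cases.*

1. ***No locality.*** *Take $M=2$ and $\varphi^*=(12,12,-15)$, with any $\eta>0$ and any value $\mu>0$.*
2. ***No slack in $\mu$.*** *Take $M=1$, a small $\varphi^*=B>0$, $L=\frac14$ and $\eta=2$. Replace $\mu$ by the best strong-convexity constant on $[-B,B]$.*
3. ***Averaged smoothness.*** *Take $M=18$ and any sufficiently small $\varphi^*\ne0$. Replace $L$ by $\frac14$, which is a local smoothness constant of $\mathcal L$, and take $\eta=2$.*

## 5 Conclusion and limitations

The convergence of ParlayMarket follows from the local geometry of a single informed trade. One inequality gives both the geometric rate and the loss bound.

We have not proved (1) from $\varphi_0=0$ for every target, and Proposition 4 shows that this is impossible. The constant $\mu$ and our radii depend on $M$, so we make no claim about the illustrative value $\mu\approx\frac14$ in [9]. As in the proofs there, true prices are fixed in time, marginals are computed exactly, and higher-order parlays are covered only when $\varphi^*$ prices them correctly.

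## A Mathematical Proofs

### A.1 Proof of Theorem 1

**At the target.** The factor $q_S-p_S$ in (3) vanishes at $\varphi^*$. Hence $g_S(\varphi^*)=0$, so $\sigma^2=0$, and the product rule gives $\nabla g_S(\varphi^*)=a_Sa_S^\top$. Thus $\|a_S\|^2\le L$ and $H=\sum_S\lambda_Sa_Sa_S^\top$. By (2), the $a_S$ with $S\in\mathcal E_2$ are rescaled columns of $\operatorname{Cov}_{\varphi^*}(T)$. This matrix is nonsingular, because $P_{\varphi^*}$ has full support and the multilinear polynomial $\langle v,T\rangle$ is nonconstant on $\{0,1\}^M$ for $v\neq0$. So the $a_S$ span $\mathbb R^d$, and $0<2\mu\le L$.

**One trade.** By Taylor's theorem, $g_S(\varphi^*+e)=\langle a_S,e\rangle a_S+O(\|e\|^2)$. Expanding the square gives, for $\|e\|\le1$,

$$
\|e-\eta g_S(\varphi^*+e)\|^2=\|e\|^2-\eta\bigl(2-\eta\|a_S\|^2\bigr)\langle a_S,e\rangle^2+\eta R,
\qquad |R|\le K\|e\|^3. \tag{5}
$$

One constant $K>0$ serves for all $S$ and $\eta$, since $\mathcal F$ is finite and $\eta$ is bounded.

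**Averaging.** Let $U$ have radius $\min\{1,\mu/K\}$. On $U$ we have $|R|\le\mu\|e\|^2\le\frac12e^\top He$. Also $2-\eta\|a_S\|^2\ge\frac32$ and $\sum_S\lambda_S\langle a_S,e\rangle^2=e^\top He$. Averaging (5) over $S$ therefore gives, for $\varphi_t\in U$,

$$
\mathbb E\bigl[\|e_{t+1}\|^2\mid\varphi_t\bigr]\;\le\;\|e_t\|^2-\eta\,e_t^\top He_t\;\le\;(1-2\eta\mu)\|e_t\|^2. \tag{6}
$$

Since $1-2\eta\mu>0$, taking expectations and iterating proves the theorem. ∎

### A.2 Supplements to Subsection 4.1

**Remark on larger neighborhoods.** Let $U'$ be any compact convex neighborhood of $\varphi^*$ on which $\nabla^2\mathcal L\succeq\mu I$, the condition used in [9]. Theorem 1 holds on $U'$ after enlarging $L$. Indeed, for $\varphi=\varphi^*+e\in U'$ with $e\ne0$,

$$
\langle\nabla\mathcal L(\varphi),e\rangle-\mu\|e\|^2=\int_0^1e^\top\bigl(\nabla^2\mathcal L(\varphi^*+se)-\mu I\bigr)e\,ds>0,
$$

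because the integrand is nonnegative, and positive at $s=0$. On the compact set $U'\setminus\operatorname{int}U$, the left side is at least some $c>0$, and $\sum_S\lambda_S\|g_S\|^2$ is at most some $G$. The contraction by $1-2\eta\mu$ thus holds there too once $\eta\le2c/G$.

**Remark on noisy reports.** Suppose that, given the past and $S_t=S$, the trader's report has mean $p_S$ and variance $v_S$. Put $w_S=\nabla q_S/(q_S(1-q_S))$. The expected squared error after one step increases by $\eta^2\sum_S\lambda_Sv_S\|w_S(\varphi_t)\|^2$, and now $\sigma^2=\sum_S\lambda_Sv_S\|w_S(\varphi^*)\|^2$.

Each $w_S(\varphi^*)$ is nonzero, since $\operatorname{Cov}(X_i,f_S)>0$ for $i\in S$. We can therefore shrink $U$ until $\|w_S\|^2\le\frac54\|w_S(\varphi^*)\|^2$ and $K\|e\|\le\mu/2$ on it. Then (5) yields

$$
\mathbb E\bigl[\|e_{t+1}\|^2\mid\varphi_t\bigr]\le\bigl(1-\tfrac52\eta\mu\bigr)\|e_t\|^2+\tfrac54\eta^2\sigma^2 .
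$$

This recursion has fixed point $\eta\sigma^2/(2\mu)$, so (1) follows with the same constants. If the iterates can leave $U$, the bound holds for the expectation restricted to paths that have not yet left.

**Lemma 5 (Projection paths).** *Let $u_1,\dots,u_d\in\mathbb R^d$ be unit vectors whose matrix has least singular value at least $s>0$. Let $\Pi_i$ be the orthogonal projection onto $u_i^\perp$. Every finite path $z_{j+1}=\Pi_{i_j}z_j$ has length at most $\kappa\|z_0\|$, where $\kappa$ depends only on $d$ and $s$.*

*Proof.* We show by induction on $k$ that a path using at most $k$ distinct indices has length at most $\kappa_k\Delta$, where $\Delta$ is its longest step. This suffices, because $\Delta\le\|z_0\|$. Take $\kappa_0=0$.

Let the path use a set $I$ of $k$ indices. The component orthogonal to $\operatorname{span}\{u_i:i\in I\}$ affects no step, so assume that the path lies in this span. There $\|z\|\le(\sqrt d/s)\max_{i\in I}|\langle u_i,z\rangle|$. Cut the path into blocks, closing each block as soon as it has used all $k$ indices. The final unclosed piece has length at most $\kappa_{k-1}\Delta$.

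Consider a closed block from $z$ to $z'$ with longest step $\delta$. Before its last step it uses $k-1$ indices, so its length is at most $(\kappa_{k-1}+1)\delta$. It visits every hyperplane $u_i^\perp$ with $i\in I$. Hence $\|z\|\le A\delta$, where $A=(\kappa_{k-1}+1)\sqrt d/s$. By Pythagoras,

$$
\delta^2\le\|z\|^2-\|z'\|^2\le2A\delta\,(\|z\|-\|z'\|).
$$

So $\delta\le2A(\|z\|-\|z'\|)$, and the closed blocks have total length at most $2A(\kappa_{k-1}+1)\|z_0\|$. If there is a closed block, the first one gives $\|z_0\|\le A\Delta$. Thus $\kappa_k=2A^2(\kappa_{k-1}+1)+\kappa_{k-1}$ works. ∎

*Proof of Proposition 2.* Restrict to $\|\varphi^*\|\le1$. By compactness, $\mu$ and the least eigenvalue of $C=\operatorname{Cov}_{\varphi^*}(T)$ are bounded away from zero. The radius of $U$ and all constants below can therefore be chosen uniformly in $\varphi^*$ and $\eta$.

Apply Lemma 5 to $u_S=a_S/\|a_S\|$. Let $N(z)$ be the supremum of the lengths of projection paths starting at $z$. It is a supremum of seminorms, and $\max_S|\langle u_S,z\rangle|\le N(z)\le\kappa\|z\|$. So $N$ is a norm, uniformly equivalent to the Euclidean one. Prepending a step to a path shows that $N(\Pi_Sz)\le N(z)-|\langle u_S,z\rangle|$. By convexity,

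$$
N\bigl(z-h\langle u_S,z\rangle u_S\bigr)\le N(z)-h|\langle u_S,z\rangle|\qquad(0\le h\le1). \tag{7}
$$

For $\varphi=\varphi^*+e$, put $z(\varphi)=C^{-1}(q_S(\varphi)-p_S)_{S\in\mathcal E_2}$. By (2), this map equals $e+O(\|e\|^2)$ and has Jacobian $I+O(\|e\|)$. It also satisfies the exact identity $q_S-p_S=\sqrt{p_S(1-p_S)}\,\langle a_S,z\rangle$. With $h=\eta\|a_S\|^2\le\frac12$, the update (3) becomes

$$
\varphi^+=\varphi-h\langle u_S,z\rangle\bigl(u_S+O(\|e\|)\bigr).
$$

This step has length $O(\|e\|)$. Integrating the Jacobian along it gives $z(\varphi^+)=z-h\langle u_S,z\rangle(u_S+O(\|e\|))$. By (7), the function $V=N\circ z$ satisfies

$$
V(\varphi^+)\le V(\varphi)-h|\langle u_S,z\rangle|\bigl(1-O(\|e\|)\bigr).
$$

Hence there are $0<\varepsilon\le1$ and $c\ge1$ such that $\|e\|\le\varepsilon$ implies

$$
\varphi\in U,\qquad V(\varphi^+)\le V(\varphi),\qquad \|\varphi^+-\varphi^*\|\le2\|e\|,\qquad \|e\|/c\le V(\varphi)\le c\|e\|.
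$$

Set $r=\varepsilon/(2c^2)$, so that $\|e_0\|\le\varepsilon/2$. Suppose $\|e_j\|\le\varepsilon/2$ for all $j\le t$. Then $\|e_{t+1}\|\le\varepsilon$, and so

$$
\|e_{t+1}\|\le cV(\varphi_{t+1})\le cV(\varphi_0)\le c^2r=\varepsilon/2.
$$

By induction, every iterate lies in $U$. ∎

### A.3 Proof for Subsection 4.2

*Proof of Proposition 3.* We have $\mathrm{KL}(p_S\|q_S(\varphi))=\ell_S(\varphi)-\ell_S(\varphi^*)$. Given $\varphi_t$, the expected loss in round $t$ is therefore

$$
b\bigl(\mathcal L(\varphi_t)-\mathcal L(\varphi^*)\bigr)=\tfrac b2\,e_t^\top He_t+O(b\|e_t\|^3).
$$

Since $H\succ0$, this is at most $b\,e_t^\top He_t$ when $U$ is small enough. By the first inequality in (6), its expectation is at most $\frac b\eta\bigl(\mathbb E\|e_t\|^2-\mathbb E\|e_{t+1}\|^2\bigr)$. Sum over $t$. ∎

### A.4 Proof for Subsection 4.3

*Proof of Proposition 4.* In every case $\sigma^2=0$, so (1) at $t=1$ reads $\mathbb E\|e_1\|^2\le(1-2\eta\mu)\|\varphi^*\|^2$. Under $P_0$, the nonzero entries of $\operatorname{Cov}(T)$ are, for distinct $i,j,k$,

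$$
\operatorname{Var}X_i=\tfrac14,\quad \operatorname{Cov}(X_i,X_iX_j)=\tfrac18,\quad \operatorname{Var}(X_iX_j)=\tfrac3{16},\quad \operatorname{Cov}(X_iX_j,X_iX_k)=\tfrac1{16}.
$$

*Case 1.* By (2) and (3),

$$
g_1(0)=(\tfrac12-p_1)(1,0,\tfrac12),\quad g_2(0)=(\tfrac12-p_2)(0,1,\tfrac12),\quad g_{12}(0)=(\tfrac14-p_{12})(\tfrac23,\tfrac23,1).
$$

We have $p_1+p_2\le1+p_{12}$ and $p_{12}=\exp(9)/(1+2\exp(12)+\exp(9))<\frac1{40}$. Hence

$$
3\langle\nabla\mathcal L(0),\varphi^*\rangle=\tfrac92(1-p_1-p_2)+\tfrac14-p_{12}\ge\tfrac14-\tfrac{11}2p_{12}>0.
$$

It follows that $\mathbb E\|e_1\|^2\ge\|\varphi^*\|^2+2\eta\langle\nabla\mathcal L(0),\varphi^*\rangle>\|\varphi^*\|^2$.

*Case 2.* Here $q$ is the logistic function and $\mathcal L''=q(1-q)\le\frac14$. The first step gives $\varphi_1=\tanh(B/2)$, so $e_1^2/B^2\to\frac14$ as $B\to0$. The best strong-convexity constant on $[-B,B]$ tends to $\frac14$, so the claimed factor $1-4\mu$ tends to $0$.

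*Case 3.* First take $\varphi^*=0$. The entries above give

$$
\|a_i\|^2=\frac{M+3}{16}=\frac{21}{16},\qquad \|a_{ij}\|^2=\frac{2M+13}{48}=\frac{49}{48}.
$$

The row sums of $\operatorname{Cov}_0(T)$ are at most $\frac{39}{16}$, and $d=171$. Hence $\|H\|\le\frac1{171}\cdot\frac{16}3\cdot(\frac{39}{16})^2<\frac14$.

By continuity, for all small $\varphi^*$ the loss $\mathcal L$ is $\frac14$-smooth on a fixed ball around $0$, while $2-2\|a_S\|^2\le-\frac1{25}$ for every $S$. Expansion (5) needs only that $\eta$ is bounded. With $\eta=2$ it gives

$$
\mathbb E\|e_1\|^2\ge\|e_0\|^2+\tfrac2{25}\,e_0^\top He_0-O(\|e_0\|^3).
$$

Since $H$ is uniformly positive definite for $\varphi^*$ near $0$, the right side exceeds $\|e_0\|^2$ for all sufficiently small $\varphi^*\ne0$. ∎
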